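# Robust Adaptive Filtering with Near-Linear Memory: Outlier Thresholds and Optimal Convergence Time for Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bounded costs such as the kernel risk-sensitive loss (KRSL) can tolerate almost one half of outliers when minimized over stored data. We determine how long it takes to obtain this robustness online. The setting has $m$ weights, independent white Gaussian input vectors, a small fixed noise bound, and outliers of probability $\alpha<1/2$ whose positions and values may depend on the input. We define thresholds $\alpha_2\le\alpha_3\le\cdots$ by a scalar variational problem. Up to logarithmic factors, the best filter with $m\,\mathrm{polylog}(m)$ bits of memory needs $m$ iterations if $\alpha<\alpha_2$, and $m^k$ iterations if $\alpha_k<\alpha<\alpha_{k+1}$. The lower bound covers every update rule and uses no computational conjecture. The upper bound is attained with $O(m)$ operations per iteration. We show that $0.311<\alpha_2<0.318$. For $0.499\le\alpha<1/2$ the exponent lies between 5 and 9, although the batch KRSL solution needs only $O(m)$ samples.

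## I. INTRODUCTION

The cost function of an adaptive filter governs its speed, its accuracy and its response to outliers. Chen, Xing, Xu, Zhao, Zheng and Príncipe [1] introduced the KRSL to improve the first two without losing robustness. For a scalar weight, they proved that its minimizer is accurate whenever more than half of the samples have small noise, whatever the remaining samples are. Bako [2] obtained vector bounds for the related correntropy criterion. These guarantees concern a global minimizer over stored data. The algorithm proposed in [1], called MKRSL, keeps one weight vector and discards each sample after use. This leaves a basic question: can an algorithm of that size, with any cost function, be both fast and as robust as the minimizer?

Several parts of the picture are known. For Gaussian input, sign-type algorithms handle outliers whose positions are independent of the input [3], [4]. For arbitrary positions, batch $\ell_1$ regression tolerates a fraction of about 0.239 [5], [6]. Moment-matching outliers give lower bounds for statistical query algorithms [7], [8]. In single-index models, vanishing Hermite coefficients govern the speed of online gradient descent [9] and of statistical query algorithms [10], and spherical harmonics refine this description [11]. Those lower bounds restrict the type of computation. Bounds that restrict only memory are known for discrete learning problems [12], [13], for tensor PCA and weak-signal non-Gaussian component analysis [14], and for high-precision regression without outliers [15], [16]. In the last case the sample bounds are linear in $m$ at fixed precision.

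In this paper we answer the question for independent Gaussian input vectors and input-dependent outliers. With near-linear memory and a small fixed noise bound, the optimal convergence time is an integer power of $m$, up to logarithmic factors, except possibly at finitely many outlier probabilities. The power is one below 31.1% of outliers, at least two above 31.8%, and at least five at 49.9%. No choice of cost, bandwidth or step-size avoids this. Conversely, a filter with $O(m)$ operations per iteration reaches every fixed fraction below one half in polynomial time.

Section II defines the thresholds. Section III states the lower bound and develops a matching algorithm. Section IV evaluates the thresholds, and Section V concludes. The lower bound is proved in the Appendix.

## II. OUTLIER THRESHOLDS

### A. Background on Gaussian Space

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $He_j$ be the monic Hermite polynomials and $h_j=He_j/\sqrt{j!}$. Norms of matrices and tensors are Frobenius norms. For $X\sim\mathcal N(0,\mathbf I_m)$, the symmetric Hermite tensor $H_j(X)$ satisfies
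$$\langle H_j(X),u^{\otimes j}\rangle=h_j(u^TX),\qquad \mathbf E\langle H_j(X),B\rangle^2\le\|B\|^2 \tag{1}$$
for unit vectors $u$ and all tensors $B$. We use three standard facts [17], [18].

* **F1.** A polynomial $P$ of degree $j$ in independent standard Gaussians or random signs satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$. By polar decomposition, so does a spherical harmonic of degree $j$.
* **F2.** Under a product of densities, each within fixed constant factors of $\phi$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-ct^2}$, in any dimension.
* **F3.** Under Haar measure on $SO(m)$, the corresponding bound is $e^{-cmt^2}$.

Positive constants $c,C$ may change from line to line. They depend on the fixed parameters of a statement, but never on $m$.

### B. Definition

For a finite nonempty family $\mathcal P=\{P_l\}$ of polynomials with $\mathbf EP_l(Z)=0$, put $\overline P=\max_lP_l$ and $\underline P=\min_lP_l$. The *outlier threshold of order $k$* is
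$$\alpha_k=\sup_{\mathcal P}\Gamma(\mathcal P),\qquad \Gamma(\mathcal P)=\mathbf E\min\{\overline P(Z),\,1+\underline P(Z)\}, \tag{2}$$
where the polynomials have degree at most $k$. Clearly $\alpha_k\le\alpha_{k+1}$.

A random variable $Y$ is a *$k$-mask* of $Z$ if $\mathbf E[h_j(Z)\mid Y]=0$ for $1\le j\le k$. In the language of [10], the generative exponent then exceeds $k$.

### C. Properties

*Property 1:* Every real $k$-mask satisfies $\Pr\{Y\ne Z\}\ge\alpha_k$.

*Proof:* Let $l(Y)$ maximize $P_l(Y)$. Then $\mathbf EP_{l(Y)}(Z)=0$, while $P_{l(Y)}(Z)+1\{Y\ne Z\}\ge\min\{\overline P(Z),1+\underline P(Z)\}$. Take expectations. ∎

*Property 2:* If $\alpha>\alpha_k$ and $\varepsilon>0$, there is a finite-valued $k$-mask with $\Pr\{|Y-Z|>\varepsilon\}<\alpha$.

*Proof:* Partition the line into finitely many intervals $I_l$. The kernels $\pi_l(z)\ge0$ with $\sum_l\pi_l=1$ form a convex weak-star compact set in $L^\infty$. Let the $P_l$ range over zero-mean polynomials of degree at most $k$. The minimax theorem gives
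$$\min_\pi\sup_{P}\mathbf E\sum_l\pi_l(Z)\big(1\{Z\notin I_l\}+P_l(Z)\big)=\sup_P\mathbf E\min_l\big(1\{Z\notin I_l\}+P_l(Z)\big)\le\alpha_k .$$
The inner supremum on the left is infinite unless the label $l$ is a $k$-mask. Hence some masking label has $\Pr\{Z\notin I_l\}\le\alpha_k$. Take all intervals shorter than $\varepsilon$, except two rays of total probability less than $\alpha-\alpha_k$. Let $Y$ be a fixed point of $I_l$. ∎

*Remark 1:* Thus $\alpha_k$ is the fraction of outliers needed to hide the first $k$ moments of the system output.

## III. APPLICATION TO ADAPTIVE FILTERING

### A. Performance Surface

The observed response is
$$d(i)=W_0^TX(i)+v(i),\qquad W_0\in\mathbb R^m,\quad\|W_0\|\le1 .$$

*Assumption 1:* The pairs $(X(i),d(i))$ are i.i.d., and $X(i)\sim\mathcal N(0,\mathbf I_m)$.

*Assumption 2:* $\Pr\{|v(i)|>\varepsilon_v\}\le\alpha$, where $\varepsilon_v>0$ and $\alpha<1/2$ are known.

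We call such a system *admissible*. As in the robustness theorem of [1], the noise may depend on the input.

With $e(i)=d(i)-W^TX(i)$, the KRSL cost is, up to an increasing affine map,
$$J(W)=\frac1N\sum_{i=1}^N\varrho(e(i)),\qquad \varrho(x)=\frac{\exp\big(\lambda(1-\exp(-x^2/2\sigma^2))\big)-1}{\exp(\lambda)-1}.$$
The following benchmark uses the counting argument of [1], [2].

*Proposition 1:* Fix $\alpha<1/2$ and $\lambda>0$. Let $\sigma$ be a sufficiently large constant multiple of $\varepsilon_v$, and let $N\ge Cm$. For an admissible system, with probability tending to one, every minimizer of $J$ is within $C\varepsilon_v$ of $W_0$.

*Proof:* Put $g=(1-2\alpha)/6$ and choose $\sigma$ so that $\varrho(\varepsilon_v)\le g$. With probability tending to one, at most $(\alpha+g)N$ samples are outliers. Slabs have VC dimension $O(m)$, so also, simultaneously for all unit $u$, at most $gN$ samples have $|u^TX(i)|\le c$. Then $J(W_0)\le\alpha+2g$. If $\|W-W_0\|>C\varepsilon_v$, then $J(W)\ge(1-\alpha-2g)(1-g)\ge\alpha+3g$. ∎

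### B. Robustness Analysis

An *adaptive filter with $S$ bits* has a state $M_i$ taking at most $2^S$ values, with $M_0$ fixed. The state $M_i$ is any measurable function of $i$, $M_{i-1}$, $X(i)$, $d(i)$ and an independent random seed. The estimate $W(N)$ is a function of $M_N$ and the seed. Neither the seed nor the computation within an iteration is charged.

**Theorem 1 (Lower Bound):** Fix $k\ge2$, $\alpha_k<\alpha<1/2$ and $\varepsilon_v>0$. Let $m$ be sufficiently large, $1\le D\le m^{1/400}$, and
$$N\le\frac{m^k}{(D\log^2m)^{14k+15}}. \tag{3}$$
For every adaptive filter with $S=Dm$ bits, there is an admissible system with $\|W_0\|=1$ for which
$$\Pr\{\|W(N)-W_0\|\le0.99\}\le1/m .$$

*Proof:* See the Appendix.

*Remark 2:* With polylogarithmic word length, Theorem 1 covers every recursion $W(i+1)=W(i)+\eta f(e(i))X(i)$, including MKRSL. It also covers normalization, momentum, adaptive bandwidths and step-sizes, and combinations of a fixed number of filters. During the time (3), none of them does appreciably better than the estimate $W=0$.

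### C. Adaptive Algorithm

Fix $k\ge1$ and $\alpha<\min\{\alpha_{k+1},1/2\}$. Choose a family of degree at most $k+1$ with $\Gamma(\mathcal P)>\alpha$. Write $P_l=b\sum_{j=1}^{k+1}c_{lj}h_j$ with $b>0$ and $|c_{lj}|\le1$. For a scale $\hat s>0$, let $l(e)$ be the first index maximizing $P_l(e/\hat s)$. The error nonlinearities of the algorithm are
$$f_j(e)=c_{l(e),j},\qquad 1\le j\le k+1 .$$

*Lemma 1:* There are constants $\delta,\gamma\in(0,1/4)$ with the following property. Suppose that
$$W_0-W=su,\quad\|u\|=1,\quad|s/\hat s-1|\le\delta,\quad\varepsilon_v\le\delta\hat s. \tag{4}$$
Then the tensors $T_j=\mathbf E[f_j(e)H_j(X)]$ have norm at most one, and $\langle T_j,u^{\otimes j}\rangle\ge2\gamma$ for some $j$.

*Proof:* The norm bound follows from (1). Put $z=u^TX$. If $|v|\le\varepsilon_v$, then $|e/\hat s-z|\le\delta(1+|z|)$. Hence, for every sample,
$$P_{l(e)}(z)+1\{|v|>\varepsilon_v\}\ge\min\{\overline P(z),1+\underline P(z)\}-C\delta(1+|z|)^{k+1}.$$
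Taking expectations gives $b\sum_j\langle T_j,u^{\otimes j}\rangle\ge\Gamma(\mathcal P)-\alpha-C\delta$, which is a positive constant for small $\delta$. ∎

The tensors are too large to store. We use two familiar devices, random contraction (see, e.g., [19]) and the noisy power method [20]. Put
$$K=3^{k+1},\qquad r=\lceil(16K/\gamma)^2\rceil+1,\qquad\vartheta=\frac{\gamma}{4K\sqrt r}.$$
A *batch* consists of $n_b=\lceil C_0m^k\log m\rceil$ fresh samples, where $C_0$ is a large constant. With $W$ fixed, a *direction search* proceeds as follows.

1. Draw $j$ uniformly from $\{1,\dots,k+1\}$. If $j=1$, return the normalized batch average of $f_1(e)X$.
2. Otherwise draw independent sign vectors $w_1,\dots,w_{j-2}$. They define the symmetric matrix $B=T_j(w_1,\dots,w_{j-2},\cdot,\cdot)$. For a unit vector $q$, estimate $Bq$ by starting from $p=0$ and running over one batch
$$p\leftarrow p+n_b^{-1}f_j(e(i))\,H_j(X(i))(w_1,\dots,w_{j-2},q,\cdot). \tag{5}$$
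3. Draw $r'$ uniformly from $\{1,\dots,r\}$. In round $a=1,\dots,r'$, let $\Pi$ project onto the orthogonal complement of $q_1,\dots,q_{a-1}$. Start from $q=\Pi w/\|\Pi w\|$ for a fresh sign vector $w$, and compute $p$ by (5). If $\|\Pi p\|\ge\gamma/8$, end the round with $q_a=q$. Otherwise repeat with $q=\Pi p/\|\Pi p\|$.
4. Return $q_{r'}$ with a random sign.

The search is abandoned if a denominator vanishes or a round exceeds $\log_2m$ batches. The increment in (5) is a linear combination of $X(i)$, $q$ and the $w_a$, with coefficients determined by $e(i)$ and their inner products. It therefore costs $O(m)$ operations.

*Lemma 2:* Under (4), for large $m$, the search returns a unit vector $q$ with $u^Tq\ge\vartheta$ with probability at least $c$.

*Proof:* Condition on drawing the index $j$ of Lemma 1. If $j=1$, the average is within $\gamma$ of $T_1$ with probability at least $1/2$, and then $u^Tq\ge\gamma/2$.

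Let $j\ge2$. We have $\mathbf E\|B\|^2\le1$ and $\mathbf E(u^TBu)^2\ge4\gamma^2$. By F1 and the Paley–Zygmund inequality, $|u^TBu|\ge\gamma$ with probability at least $9^{1-k}/2$. Also $\Pr\{\|B\|>K\}\le9^{-k-1}$. So we may condition on $|u^TBu|\ge\gamma$ and $\|B\|\le K$.

Imagine running all $r$ rounds. Call a round *open* if $\|u-\Pi u\|\le\gamma/(4K)$ at its start. In an open round, $|u^T\Pi B\Pi u|\ge\gamma/2$. Thus $\Pi B\Pi$ has a unit eigenvector $q_*$ whose eigenvalue has modulus at least $\gamma/2$. By Paley–Zygmund, the initial $q$ has $|q_*^Tq|\ge1/(2\sqrt m)$ with constant probability.

By (1), the variance of $p$ in any fixed direction is at most $m^{j-2}/n_b\le1/(C_0m\log m)$. Hence, with probability at least $1/2$, all batches of the round satisfy
$$\|p-Bq\|\le\gamma/16,\qquad|q_*^T(p-Bq)|\le\gamma/(8\sqrt m). \tag{6}$$
Then $|q_*^Tq|$ at least doubles whenever the round continues. The round therefore ends in time, and $\|Bq_a\|\ge\gamma/16$.

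With constant probability this happens in every open round. The $q_a$ are orthonormal, so $\sum_a\|Bq_a\|^2\le K^2$, and not all $r$ rounds can be open. At the first round that is not open, some earlier $q_a$ has $|u^Tq_a|\ge\vartheta$. It is returned with the right sign with probability $1/(2r)$. ∎

We now describe the whole filter. Put $g=(1-2\alpha)/4$. Choose $a_1>0$ and $a_2\in(0,1/2)$ with $\Pr\{|Z|\le4a_1\}\le g$ and $\Pr\{|Z|>a_1/(2a_2)\}\le g$. The filter keeps a reference vector and a radius $R$, initially $0$ and $1$.

A *trial* copies the reference into $W$ and makes at most $Q$ moves, where $(1-\vartheta^2/4)^{Q/2}\le a_2$. A move draws $\hat s$ uniformly from the numbers $R(1+\delta)^{-i}$ in $[a_2R/2,R]$, runs a direction search, and sets
$$W\leftarrow W+\vartheta\hat s\,q. \tag{7}$$
At the start and after each move, $W$ is tested on a batch. It passes if more than half of the errors satisfy $|e(i)|\le a_1R$. In that case $W$ becomes the reference, $R$ is halved, and the trial ends. An abandoned search also ends the trial.

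The filter outputs the reference once $R\le\max\{C_1\varepsilon_v,1/m\}$, where $C_1=\max\{2/a_1,2/(\delta a_2)\}$.

### D. Convergence Performance

**Theorem 2 (Upper Bound):** Fix $k\ge1$ and $\alpha<\min\{\alpha_{k+1},1/2\}$, and let $m$ be sufficiently large. The filter above can be run with $O(m\log m)$ bits and $O(m)$ arithmetic operations per iteration. For every admissible system, with probability at least $1-1/m$, it stops within $O(m^k\log^3m)$ iterations and
$$\|W-W_0\|\le C_1\varepsilon_v+1/m .$$

*Proof:* Put $s=\|W-W_0\|$. While the filter runs, $\varepsilon_v\le a_1R/2$. Therefore
$$\Pr\{|e|\le a_1R\}\ \begin{cases}\le\alpha+g=1/2-g,&s>R/2,\\ \ge1-\alpha-g=1/2+g,&s\le a_2R.\end{cases}$$
In these two ranges a test errs with probability at most $e^{-cm}$. Barring such errors, the reference stays within $R$ of $W_0$.

If $a_2R<s\le R$, the drawn scale satisfies (4) with constant probability. If the search then succeeds, (7) reduces $s^2$ to at most
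$$s^2-2\vartheta^2s\hat s+\vartheta^2\hat s^2\le(1-\vartheta^2/2)s^2 .$$
So each trial halves $R$ with conditional probability at least $c$. At most $\lceil\log_2m\rceil$ halvings are needed. By the Chernoff bound, $C\log m$ trials suffice except with probability $1/(2m)$. Each trial uses $O(\log m)$ batches.

Only a constant number of vectors and counters are stored. Keep their entries on a grid of spacing $m^{-C}$ and range $m^C$, and recompute projections and normalizations from them when needed. For large $C$, rounding changes each batch result and each update (7) by at most $m^{-2}$. This is absorbed in (6) and in the slack between $\vartheta^2/2$ and $\vartheta^2/4$. An overflow ends the trial, and has probability $o(1)$ by Chebyshev's inequality. ∎

Let $N^*$ be the least number of iterations after which some filter with $m\log^\beta m$ bits has error at most $1/2$, with probability at least $2/3$, for every admissible system.

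**Corollary 1 (Optimal Convergence Time):** Fix $\beta\ge2$, $\alpha<1/2$ and a sufficiently small $\varepsilon_v>0$. Suppose that either $k=1$ and $\alpha<\alpha_2$, or $k\ge2$ and $\alpha_k<\alpha<\alpha_{k+1}$. Then, for large $m$,
$$m^k/\log^Cm\le N^*\le Cm^k\log^3m .$$

*Proof:* Only the lower bound for $k=1$ remains. Take $v=0$, $W_0$ uniform on the sphere, and $N\le m/2$. Reflecting $W_0$ in the span of the inputs preserves the data and the posterior law. With probability tending to one, it moves $W_0$ by more than one. So the success probability is at most $1/2+o(1)$. ∎

## IV. NUMERICAL VALUES OF THE THRESHOLDS

The following bounds come from explicit formulas. No simulation is used.

**Theorem 3:** $0.311<\alpha_2<0.318$, $\ \alpha_5<0.499$, and $\alpha_{10}>1/2$.

### A. Order Two

Take $\mathcal P=\{az,-az,b(1-z^2)\}$ with $a=0.49$, $r=10/13$ and $b=a/(1/r-r)$. Put $t=1/(2a)$. Since $b+a^2/(4b)<1$, we have $\overline P\le1+\underline P$ exactly when $|z|\le t$. Integration gives
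$$\Gamma=2\Phi(-t)+2b\big[r\phi(r)-\phi(1/r)/r\big]+2a\big[\phi(r)-2\phi(t)+\phi(1/r)\big].$$
To four decimals the terms are $0.3075$, $0.0102$ and $-0.0058$. Thus $\alpha_2>0.311$.

Conversely, let $P_l=a_lz+b_l(1-z^2)$. Put $\Psi(w)=\max_l(b_l+a_lw)$ and $w(z)=z/(1-z^2)$. Bound the minimum in (2) by its first argument on $|Z|<1$ and by its second elsewhere. This gives
$$\Gamma\le\Pr\{|Z|>1\}+\mathbf E[(1-Z^2)\Psi(w(Z))].$$
Since $w(1/z)=-w(z)$, the last expectation equals
$$\int_0^1[\Psi(w(z))+\Psi(-w(z))]\,dG(z),\qquad G(z)=z\phi(z)-\phi(1/z)/z .$$
The bracket is nondecreasing by convexity. The inequality $\sinh x\ge x$, at $x=-2\log z$, gives $G\ge0$. Also $G(0+)=0$ and $G(z)=O((1-z)^2)$ near one. Integration by parts shows that the integral is nonpositive. Hence $\alpha_2\le2\Phi(-1)<0.318$.

### B. Order Five

Reducing $Z$ modulo a short period is a familiar way to match Gaussian moments approximately. We correct this reduction to an exact mask. Put $\omega_0=4.59$, $t=\pi/\omega_0$ and $b(z)=e^{-z^2/16}$.

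Given $Z=z$, with probability $b(z)$ let $Y\in[-t,t)$ be congruent to $z$ modulo $2t$. Give the remaining mass the density
$$\frac1{2t}\Big[1-b(z)-\mathrm{Re}\sum_{n\ge1}F_n(z)e^{-\mathrm in\omega_0y}\Big],\qquad y\in[-t,t). \tag{8}$$
By Fourier uniqueness, $Y$ is a 5-mask if, for all $n\ge1$ and $1\le j\le5$,
$$\mathbf E[F_n(Z)He_j(Z)]=2\mathbf E[b(Z)e^{\mathrm in\omega_0Z}He_j(Z)]=A_n\mathrm i^j\tau_j. \tag{9}$$
The last equality follows from the Hermite generating function, with $A_n=2\sqrt{8/9}\,e^{-9.3636n^2}$ and $\tau_j=\mathbf E(4.08n+Z/3)^j$. Take
$$F_n(z)=A_n\sum_{a=1}^3\frac{p_a+\mathrm iq_a\,\mathrm{sgn}\,z}{2\phi(a)}\,1\{|z|>a\},$$
where
$$p_1=-\frac{\tau_2+\tau_4}3,\qquad p_2=\frac{\tau_4-2\tau_2}6,\qquad p_3=0,$$
$$q_3=\frac{\tau_5-\tau_3+2\tau_1}{40},\qquad q_2=-\frac{\tau_3+8q_3}3,\qquad q_1=\tau_1-q_2-q_3 .$$
The identity $\int_a^\infty He_j\phi=He_{j-1}(a)\phi(a)$ verifies (9).

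It remains to check that (8) is nonnegative. All $F_n$ vanish on $[-1,1]$, their moduli are even, and $\sum_{n\ge2}|F_n|<10^{-6}$. The first term is as follows.

| Range of $z$ | $F_1(z)$, to three decimals | Lower bound on $1-b(z)$ |
|---|---|---|
| $(1,2]$ | $-0.034+0.025\,\mathrm i$ | $0.06$ |
| $(2,3]$ | $0.030-0.124\,\mathrm i$ | $0.22$ |
| $(3,\infty)$ | $0.030+0.399\,\mathrm i$ | $0.43$ |

So (8) is nonnegative. Finally,
$$\Pr\{Y=Z\}=\sqrt{8/9}\,\big(2\Phi(t\sqrt{9/8})-1\big)>0.5016 .$$
Property 1 gives $\alpha_5<0.499$.

### C. Order Ten

Let $\mathcal K(y,z)=\sum_{j=0}^5h_j(y)h_j(z)$ be the Christoffel–Darboux kernel. With $x=z^2$, expansion gives
$$\mathcal K(z,z)=\frac{15}8+x+\frac{x}{120}\big[(x^2-7.5x+5)^2+23.75x^2-75x+80\big]\ge\frac{15}8+z^2 .$$
Put $a=5/8$ and $b=(15/8+a^2)^{-1}$. The polynomials $P_y(z)=b[\mathcal K(y,z)^2/\mathcal K(y,y)-1]$ have mean zero and are at least $-b$. Letting finite sets of $y$ increase to a dense set, we obtain
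$$\alpha_{10}\ge\mathbf E\min\{b\mathcal K(Z,Z),1\}-b\ge1-b\Big(1+\frac{4a^3}{3\sqrt{2\pi}}\Big)>0.501 .$$
This proves Theorem 3. ∎

*Remark 3:* Corollary 1 therefore covers every $\alpha<1/2$ except at most eight values. For $0.499\le\alpha<1/2$, Theorems 1 and 2 place $N^*$ between $m^5$ and $m^9$, up to logarithmic factors. Formula (2) determines the exponent just below $1/2$, but we have not evaluated it.

## V. CONCLUSION

For independent Gaussian input vectors, a small fixed noise bound and input-dependent outliers, we found the exponent of the optimal convergence time with near-linear memory, away from finitely many thresholds. An online filter can tolerate the same outlier fractions as the KRSL minimizer. Beyond $\alpha_2$, however, it needs polynomially more data, whatever its cost function. The results are asymptotic, with large constants. They do not cover delay-line inputs, and they do not conflict with the gains observed in [1] for noise independent of the input.

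## APPENDIX: PROOF OF THEOREM 1

We truncate large likelihood values, as in [12], [13]. The difficulty here is that one sample carries a constant amount of information and fits in memory. We handle it by running backward from the final state and keeping explicitly the few samples that influence that state. The other samples are shown to be negligible. The few are shown to be too expensive to describe.

Throughout, $m$ is large, constants do not depend on $D$ or on the filter, and
$$\ell=D\log^2m\le m^{1/300},\qquad n=\ell^7,\qquad\xi=n^3m^{-1/4}\le m^{-0.18}.$$

### A. The Hard System

Take the mask of Property 2 with $\varepsilon=\varepsilon_v/2$. With a small probability, replace it by an independent copy. Let $p_y>0$ be its probabilities and put $\Lambda_y(z)=\Pr\{Y=y\mid Z=z\}/p_y$. Then
$$c\le\Lambda_y\le C,\qquad\sum_yp_y\Lambda_y=1,\qquad\mathbf E[(\Lambda_y(Z)-1)Z^j]=0\quad(0\le j\le k). \tag{10}$$

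In any dimension, let $UF(\theta)=\mathbf EF(\rho\theta+\sqrt{1-\rho^2}\,G)$ with $G$ standard Gaussian. Fix $\rho<1$ so close to one that the channel $p_yU\Lambda_y(z)$ has $\Pr\{|Y-Z|\ge\varepsilon_v\}<\alpha$. The functions $U\Lambda_y$ are Lipschitz.

Let $Z_m$ be $\sqrt m$ times a coordinate of a uniform unit vector. Put $L_y=U(\Lambda_y-1_{[-1,1]}Q_y)$, where the polynomial $Q_y$ of degree at most $k$ is chosen so that
$$\mathbf E[(L_y(Z_m)-1)Z_m^j]=0,\qquad0\le j\le k. \tag{11}$$
The matrix of this linear system converges to an invertible one, because $U$ is self-adjoint and is invertible on polynomials of degree at most $k$. Its right side is $O(m^{-1/2})$, by (10) and the coupling $Z_m=\sqrt m\,G_1/\|G\|$. Hence $\|L_y-U\Lambda_y\|_\infty\le Cm^{-1/2}$ and $c\le L_y\le C$. By linearity, $\sum_yp_yL_y=1$.

Let $\theta$ have law $\mu=\mathcal N(0,\mathbf I_m)$, and put $W_0=\theta/\|\theta\|$. Given $X$, put $x=X/\|X\|$ and output $d=y$ with probability $p_yL_y(\sqrt m\,x^TW_0)$. The pair $(W_0^TX,d)$ has the same law for every unit $W_0$, and converges in law to $(Z,Y)$ under the smoothed channel. So these systems are admissible. It suffices to bound the success probability averaged over $\theta$.

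The norms $\|X(i)\|$ and the seed are independent of $\theta$ and of the samples $\omega_i=(x_i,y_i)$. Condition on them, so that the filter is a deterministic function of these samples. Let $\mathbf P_0$ be the law under which all $x_i$ and $y_i$ are independent, with $x_i$ uniform and $y_i\sim p$. Relative to $\mathbf P_0$, a sample has likelihood
$$L_\omega(\theta)=L_y(\sqrt m\,x^T\theta/\|\theta\|).$$

We regard functions on the sphere as functions of $\theta$, and write $\langle F,G\rangle=\int FG\,d\mu$. Hölder's inequality gives
$$\langle\nu,|G|\rangle\le e^C\|G\|_n\qquad\text{if }0\le\nu\le e^{Cn}\text{ and }\langle\nu,1\rangle\le1. \tag{12}$$

### B. Estimates for a Few Samples

Call a list of at most $n+1$ samples *spread* if $|x_i^Tx_j|\le m^{-1/4}$ for $i\ne j$. Let $x_j'$ be its Gram–Schmidt orthonormalization. For any sublist, put
$$g=\prod_jL_{\omega_j},\qquad g'(\theta)=\prod_j\Lambda_{y_j}(\theta^Tx_j').$$
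By (10), $g'\mu$ is a probability measure with independent coordinates in a suitable basis, mean zero and identity covariance.

*Lemma 3:* For a spread list and $0\le F\le e^\ell$,
$$|\langle F,g\rangle-\langle UF,g'\rangle|\le C\xi\,(\langle UF,g'\rangle+e^{-\ell}).$$

*Proof:* We have $\|x_j-x_j'\|\le Cnm^{-1/4}$. Outside a set of measure $e^{-cn^2}$, the projection of $\theta$ on the span of the list has norm at most $n$, and $|\|\theta\|-\sqrt m|\le n$. There,
$$L_{\omega_j}(\theta)=(1+O(n^2m^{-1/4}))\,U\Lambda_{y_j}(\theta^Tx_j').$$
By orthogonality, the product of the factors $U\Lambda_{y_j}(\theta^Tx_j')$ is $Ug'$. So $g=(1+O(\xi))Ug'$ there. The exceptional set contributes at most $e^{Cn-cn^2}\le\xi e^{-\ell}$. Finally, $U$ is self-adjoint. ∎

For $0\le F\le e^\ell$, define the *influence* of a unit vector $x$ by
$$\chi(F,x)=\frac1{C_2\ell}\left\|\frac{\partial_x^3UF}{UF+e^{-\ell}}\right\|_{L^n(\mu)}^{2/3},$$
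where $\partial_x$ is the directional derivative and $C_2$ is a large constant.

*Lemma 4:* (a) For uniform $x$ and $p\ge\sqrt m$, we have $\Pr\{\chi(F,x)>p/m\}\le e^{-p}$.

(b) If $\omega=(x,y)$ and the samples in $g$ together form a spread list, then
$$|\langle Fg,L_\omega-1\rangle|\le C\big[(\ell\chi(F,x))^{3/2}+\xi\big](\langle F,g\rangle+e^{-\ell}).$$

*Proof:* (a) The tensor $\nabla^3UF(\theta)$ is a constant multiple of $\mathbf E[F(\rho\theta+\sqrt{1-\rho^2}G)H_3(G)]$. Hölder's inequality with exponent $\ell$ and F1 give
$$\|\nabla^3UF\|\le C\ell^{3/2}(UF)^{1-1/\ell}\le C\ell^{3/2}(UF+e^{-\ell}).$$
For a symmetric tensor $B$ of norm one,
$$\langle B,G^{\otimes3}\rangle=\sqrt6\langle B,H_3(G)\rangle+3G^T\mathrm{tr}B,\qquad\|\mathrm{tr}B\|\le\sqrt m .$$
By F1 its $L^p$ norm is at most $Cp^{3/2}$ for $p\ge\sqrt m$. Polar decomposition gives $\|\langle B,x^{\otimes3}\rangle\|_p\le C(p/m)^{3/2}$. Since $p\ge n$, Fubini's theorem yields $\|(C_2\ell\chi)^{3/2}\|_p\le C(\ell p/m)^{3/2}$. Apply Markov's inequality.

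(b) Start the orthonormalization with $x$, so that $g'$ does not depend on $x^T\theta$. If $\psi$ is bounded and $\mathbf E\psi(Z)=0$, then $\psi_1(z)=\phi(z)^{-1}\int_z^\infty\psi\phi$ is bounded by $2\|\psi\|_\infty$. It satisfies $\mathbf E[h\psi]=\mathbf E[h'\psi_1]$ for smooth $h$ with polynomially bounded derivative. By (10) and $k\ge2$, this operation can be applied three times to $\Lambda_y-1$. Thus
$$|\langle UF,g'(\Lambda_y(x^T\theta)-1)\rangle|\le C\langle|\partial_x^3UF|,g'\rangle\le C(\ell\chi)^{3/2}(\langle UF,g'\rangle+e^{-\ell}).$$
The last step is (12) for the density proportional to $(UF+e^{-\ell})g'$. Now apply Lemma 3 to $g$ and to $gL_\omega$. ∎

The point of (b) is that the influence does not depend on $g$.

*Lemma 5:* Fix a set $A$ with $\mu(A)\le e^{-\ell}$. Draw at most $n$ samples from $\mathbf P_0$, and let $g$ be their likelihood. The probability that they are spread and $\langle1_A,g\rangle>e^{-c\ell}$ is at most $e^{-cm\ell}$.

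*Proof:* We may assume $\mu(A)>0$. An event $E$ of probability $a$ has $|\mathbf E[Z1_E]|\le\phi(\Phi^{-1}(a))$. Hence $H=\Phi^{-1}(U1_A)$ is $C$-Lipschitz. Its median under $\mu$ is at most $\Phi^{-1}(2e^{-\ell})$, so its mean is at most $-\sqrt\ell$.

Fix a spread list and rotate it by a Haar matrix $O\in SO(m)$. This does not change the law of the samples. Put
$$\Theta(O)=\int H(O\theta)g'(\theta)\,d\mu .$$
The function $\Theta$ is $C$-Lipschitz, because $g'\mu$ has mean zero and identity covariance. Under both $g'\mu$ and $\mu$, we have $\mathbf E|\|\theta\|-\sqrt m|\le C$. The spherical average of $H$ is Lipschitz in the radius, so $\mathbf E\Theta\le-\sqrt\ell+C$.

By F3, $\Theta(O)\le-\frac34\sqrt\ell$ except with probability $e^{-cm\ell}$. In that case F2 shows that the rotated list has
$$\langle U1_A,g'\rangle\le\Phi(-\sqrt\ell/2)+e^{-c\ell}.$$
Lemma 3 finishes the proof. ∎

*Lemma 6:* Let $\nu$ be a function on the sphere satisfying the conditions in (12), and put $\Delta=\langle\nu,L_\omega-1\rangle$. Under $\mathbf P_0$, we have $\mathbf E_0[\Delta\mid x]=0$ and
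$$\|\Delta\|_p\le C(n^2p/m)^{(k+1)/2},\qquad2\le p\le cm/n^2 .$$

*Proof:* The first claim follows from $\sum_yp_yL_y=1$. Fix $y$. By the Funk–Hecke formula, $\Delta=\sum_j\beta_j\nu_j(x)$, where $\nu_j$ is the harmonic component of degree $j$. By (11), $\beta_j=0$ for $j\le k$. Parseval's identity gives $\sum_jd_j\beta_j^2\le C$, where the dimensions satisfy $d_j\ge\binom mj\ge(m/j)^j$ for $j\le m$.

By (12) and F1, $\|\nu_j\|_2\le Cn^{j/2}$. Applying F1 again,
$$\|\beta_j\nu_j\|_p\le C(npj/m)^{j/2}.$$

The density of $Z_m$ is at most $C\phi$, and $L_y$ is the image under $U$ of a bounded function. So $L_y(Z_m)$ is within $C\rho^J$ in $L^2$ of a polynomial of degree $J$. The degrees above $J$ therefore contribute at most $C\rho^J\|\nu\|_\infty$, uniformly in $x$. This is at most $e^{-n}$ when $J$ is a large constant multiple of $n$. Sum the geometric bounds over $k<j\le J$. ∎

### C. The Backward Argument

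Define truncated likelihoods by $F_0=1$ and
$$\bar F_i=\mathbf E_0[F_{i-1}L_{\omega_i}\mid M_i],\qquad F_i=\bar F_i\,1\{\bar F_i\le e^\ell\}.$$
These functions of $\theta$ are determined by $M_i$, and $\bar F_i\le Ce^\ell$.

*Lemma 7:* Fix $t\le N$. Assign to each state $s$ a subset $A_s$ of the sphere with $\mu(A_s)\le e^{-\ell}$. Then
$$\mathbf P_0\{\langle\bar F_t,1_{A_{M_t}}\rangle>e^{-c\ell}\}\le e^{-2\ell}.$$

*Proof:* For a fixed state $s$ and a fixed set $T\subseteq\{1,\dots,t\}$, put
$$\chi_i=\chi(F_{i-1}1_{A_s},x_i),\qquad g_i=\prod_{j\in T,\,j>i}L_{\omega_j}.$$
Put $\Delta_i=0$ for $i\in T$, and otherwise
$$\Delta_i=\frac{\langle F_{i-1}1_{A_s}g_i,\,L_{\omega_i}-1\rangle}{e^{-\ell}+\langle F_{i-1}1_{A_s},g_i\rangle}.$$
Let $\tilde\Delta_i=\Delta_i$ if $\chi_i\le m^{-1/8}$ and $|\Delta_i|\le m^{-1/6}$ for every possible value of $y_i$. Otherwise let $\tilde\Delta_i=0$.

*Step 1: A good event.* We claim that, except with $\mathbf P_0$-probability $e^{-\sqrt m/3}$, the following hold for all $s$ and all $T$ with $|T|\le n$.

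1. $|x_i^Tx_j|\le m^{-1/4}$ for all $i\ne j$.
2. $\sum_i\chi_i1\{\chi_i>m^{-1/2}\}\le4D$.
3. $\langle1_{A_s},g_0\rangle\le e^{-c\ell}$.
4. $\sum_{j>i}\tilde\Delta_j\le1/2$ for all $i$.

Item 1 fails with probability at most $2N^2e^{-\sqrt m/2}$.

For item 2, fix $s$. Given the past, Lemma 4(a) bounds the mean of $\exp(\frac m2\chi_i1\{\chi_i>m^{-1/2}\})$ by $1+2e^{-\sqrt m/2}$. So the failure probability is at most $2e^{-2S}$, and there are at most $2^S$ states.

There are at most $2^S(N+1)^{n+1}\le e^{2S}$ triples $(s,T,i)$. Since $m\ell=S\log^2m$, item 3 follows from item 1 and Lemma 5.

For item 4, fix $s$ and $T$, and condition on the samples indexed by $T$. In forward time, each remaining $\Delta_i$ has the form in Lemma 6. The truncation does not involve $y_i$, so the $\tilde\Delta_i$ are martingale differences. Put $R_i=c(m/n^2)|\tilde\Delta_i|^{2/3}$. Lemma 6, the bound $|\tilde\Delta_i|\le m^{-1/6}$ and $k+1\ge3$ give the conditional tail $\Pr\{R_i>p\}\le e^{-p}$ for $p\ge2$. Moreover,
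$$20S|\tilde\Delta_i|\le CDn^2m^{-1/18}R_i\le R_i/2,$$
because $Dn^2\le m^{1/20}$. By Cauchy–Schwarz, conditionally on the past,
$$\mathbf E_0e^{10S\tilde\Delta_i}\le1+100S^2\|\Delta_i\|_4^2\big(\mathbf E_0e^{R_i/2}\big)^{1/2}\le1+CS^2(n^2/m)^{k+1}.$$
Condition (3) gives $NS(n^2/m)^{k+1}\le1/\log^2m$. Hence each sum in item 4 exceeds $1/2$ with probability at most $e^{-4S}$. A union bound proves the claim.

*Step 2: The influential samples.* Now choose
$$s=M_t,\qquad T=\{i:\chi_i>\ell^{-6}\}.$$
On the good event, item 2 gives $|T|\le4D\ell^6\le n$. So Lemma 4(b) applies to every $i\notin T$.

If $\chi_i\le m^{-1/8}$, it gives $|\Delta_i|\le m^{-1/6}$ for every value of $y_i$. Thus $\Delta_i=\tilde\Delta_i$. For the remaining indices outside $T$, item 2 gives
$$\sum|\Delta_i|\le C\ell^{3/2}\ell^{-3}D+C\xi Dm^{1/8}=o(1).$$
Together with item 4, this shows that on the good event
$$\prod_{j>i}(1+\Delta_j)\le2\quad\text{for all }i. \tag{13}$$

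*Step 3: Backward induction.* Let $\mathcal G_i$ be generated by $M_i,\omega_{i+1},\dots,\omega_t$. These fields increase as $i$ decreases. The state $s$, the set $T\cap(i,t]$ and the $\Delta_j$ with $j>i$ are $\mathcal G_i$-measurable. Put
$$V_i=\big(e^{-\ell}+\langle F_i1_{A_s},g_i\rangle\big)\prod_{j>i}(1+\Delta_j),$$
with $\bar F_t$ in place of $F_t$ when $i=t$.

Under $\mathbf P_0$, later samples are independent of earlier ones. Hence $F_i\le\bar F_i=\mathbf E_0[F_{i-1}L_{\omega_i}\mid\mathcal G_i]$. Whether or not $i\in T$,
$$e^{-\ell}+\langle F_{i-1}L_{\omega_i}1_{A_s},g_i\rangle=(1+\Delta_i)\big(e^{-\ell}+\langle F_{i-1}1_{A_s},g_{i-1}\rangle\big).$$
Since $0\le1+\Delta_j\le C$, it follows that $V_i\le\mathbf E_0[V_{i-1}\mid\mathcal G_i]$.

Run this submartingale downward from $t$. Stop when $|T\cap(i,t]|>n$, when (13) fails, or at $i=0$. The stopped value is always at most $e^{Cn}$. On the good event the process reaches $0$, and item 3 gives $V_0\le4e^{-c\ell}$. Optional stopping yields
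$$\langle\bar F_t,1_{A_{M_t}}\rangle\le4e^{-c\ell}+e^{Cn}\,\mathbf P_0\{\text{good event fails}\mid M_t\}.$$
The last term has mean at most $e^{Cn-\sqrt m/3}\le e^{-3\ell}$. Markov's inequality proves the lemma. ∎

### D. Completion of the Proof

For each state $s$ at time $t$, let $B_s=\{\bar F_t>e^\ell\}$. Choose $A_s\subseteq B_s$ of measure $\min\{\mu(B_s),e^{-\ell}\}$. If $\mu(B_s)\ge e^{-\ell}$, then $\langle\bar F_t,1_{A_s}\rangle\ge1$. So, outside the exceptional event of Lemma 7, $A_s=B_s$ up to a null set. The mass removed at time $t$ therefore satisfies
$$\mathbf E_0\langle\bar F_t-F_t,1\rangle\le e^{-c\ell}+Ce^\ell e^{-2\ell}.$$
Since $\mathbf E_0\bar F_t=\mathbf E_0F_{t-1}$, we get $\mathbf E_0\langle F_N,1\rangle\ge1-CNe^{-c\ell}$.

By induction, $F_N$ is at most the true density of $(\theta,M_N)$ relative to the product of $\mu$ and the law of $M_N$ under $\mathbf P_0$. Thus, apart from mass $CNe^{-c\ell}$, that density is at most $e^\ell$.

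For any fixed $W$, the unit vectors within $0.99$ of $W$ lie in a cap of measure at most $e^{-cm}$. Consequently,
$$\Pr\{\|W(N)-W_0\|\le0.99\}\le CNe^{-c\ell}+e^{\ell-cm}\le1/m,$$
because $\ell\ge\log^2m$ and $N\le m^k$. The bound is uniform in the seed and the input norms. It holds on average over $W_0$, and hence for some $W_0$. ∎
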